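# Bonferroni bounds of polylogarithmic order for dependent rare events

Claude

*Autonomous unpublished manuscript*

### with applications to extremes of strongly log-concave vectors

**Abstract.** We ask how many coordinates must be integrated jointly to find the tail probability of the maximum of a $d$-dimensional random vector. For arbitrary vectors the answer is at least of order $\sqrt d$. We prove that $O(\kappa^4\log^{18}(\kappa d/\varepsilon))$ coordinates suffice for relative error $\varepsilon$, at every threshold, if the vector is an affine image of one with density $e^{-V}$ and $I\preceq\nabla^2V\preceq\kappa I$. The proof gives Bonferroni-type inequalities which use several thresholds per coordinate. Without the upper bound on $\nabla^2V$, we show that moments of polylogarithmic order determine the law of the maximum up to a small shift and a small additive error. Both results rest on a sharp, dimension-free theorem on polynomial approximation under strongly log-concave laws. The bounds are existence results and are not intended for numerical use.

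## 1 Introduction

Let $X=(X_1,\dots,X_d)$ be a random vector with maximum $M$. Our first problem concerns
$$\alpha(\gamma)=\mathbb P(M>\gamma).$$
Andersen, Laub and Rojas-Nandayapa [1] estimate $\alpha$ by integrating the first $k$ terms of the inclusion–exclusion formula and simulating the rest. They concentrate on $k=1,2$, and show that their first-order estimator has bounded relative error exactly when the largest pairwise exceedance probability is of order at most $\max_i\mathbb P(X_i>\gamma)^2$. A basic question lies behind their method. How large must $k$ be before $k$-dimensional integrals capture $\alpha$, when the dependence may be strong?

Some assumption is needed. Linial and Nisan [2] showed that, for $k\le\sqrt d$, the $k$-dimensional marginals of a binary vector can leave $\alpha$ undetermined by a factor of order $d/k^2$. We show that a convexity assumption reduces the required order to a power of $\log d$. Let
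$$X_i=\mu_i+\langle a_i,Z\rangle,\qquad i=1,\dots,d,$$
where $\mu_i\in\mathbb R$ and $a_i\in\mathbb R^m$ are arbitrary, and $Z$ has law $\nu$ with density $e^{-V}$. We use two conditions.

- **(C)** $V(z)-|z|^2/2$ is convex, with the value $+\infty$ allowed. That is, $\nu$ is strongly log-concave.
- **(S)** $V$ is finite and $\kappa|z|^2/2-V(z)$ is convex, for some $\kappa\ge1$.

Normal vectors are the case $\kappa=1$, but our concern is the non-normal case. It includes finite linear processes whose innovations satisfy (C) and (S), posterior laws in logistic regression with a normal prior, and gradient interface models with a potential satisfying $1\le U''\le\kappa$. The components of $Z$ may be dependent, and the $X_i$ may be arbitrarily close to collinear.

A *Bonferroni sum of order $k$* is a finite linear combination of functions
$$x\mapsto\prod_{i\in I}\mathbf 1\{x_i>t_i\},\qquad |I|\le k,$$
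where the thresholds may differ from term to term. Write $\mathcal B_k$ for the set of such sums. Throughout, $d\ge2$, and $C,c$ denote positive absolute constants.

**Theorem 1.** *Assume (C) and (S). For every $\gamma\in\mathbb R$ and $0<\varepsilon\le1/2$ there are $L,U\in\mathcal B_k$, with*
$$k\le C\kappa^4\log^{18}(\kappa d/\varepsilon),$$
*such that $L(x)\le\mathbf 1\{\max_ix_i>\gamma\}\le U(x)$ for all $x\in\mathbb R^d$, and*
$$\mathbb E[U(X)-L(X)]\le\varepsilon\,\alpha(\gamma).$$

Like the classical Bonferroni inequalities, these bounds are valid for every distribution. The assumptions on $X$ only make them tight.

The second problem in [1] includes the tail $\beta_n(\gamma)=\mathbb P(X_{(n)}>\gamma)$ of the $n$th largest coordinate. Theorem 3 gives the same conclusion for $\beta_n$, with an order polynomial in $n$ and $\log d$. Theorem 5 drops (S) and uses moments in place of marginals, at the price of a shift in $\gamma$ and an additive error.

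The main tool is Theorem 4. Under any law satisfying (C), a function smoothed by normal noise is approximated by polynomials at least as fast as under the normal law itself, where the rate can be read off from the Hermite expansion.

Earlier exact reductions, such as the abstract tubes of Naiman and Wynn [3], have order up to the rank of the $a_i$. Bazzi [4] and Razborov [5] obtained polylogarithmic order for Boolean DNF formulas under the uniform law, and we use their idea of passing from mean-square approximations to two-sided bounds. For normal laws, Klivans, O'Donnell and Servedio [6] gave mean-square approximations of polyhedra by polynomials of degree $O(\varepsilon^{-2}\log d)$. For two-sided polynomial bounds, the degrees in [7, 8] are polynomial in $d$. The latter paper covers strictly subexponential, anti-concentrated laws, and Corollary 3 replaces its power of $d$ by $\log^5d$ under (C) and (S).

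The differential inequality behind Theorem 4 is a strongly log-concave version of the monotonicity found by Klartag and Putterman [9]. We use it as frequency functions are used in unique continuation [10]. Polynomial approximation under log-concave laws is also studied in [11].

Sections 2 and 3 construct the bounds for $\alpha$ and $\beta_n$. Section 4 proves the approximation results on which they depend, and Section 5 shows that the order must grow with $d$. A geometric lemma is proved in the Appendix.

## 2 Bounds for $\alpha$

We first record a mean-square approximation, then turn it into two-sided bounds and an estimator.

### 2.1 Bonferroni sums and conditioning

We have $\mathcal B_k\mathcal B_l\subseteq\mathcal B_{k+l}$. Define the seminorm
$$e_k(f)=\inf_{b\in\mathcal B_k}\|f(X)-b(X)\|_2 .$$
Step functions are dense in $L^2$, so $e_k$ vanishes on square-integrable functions of $k$ coordinates. Under (C), it therefore vanishes on polynomials of degree at most $k$.

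Conditions (C) and (S) are preserved by conditioning on $X_I=(X_i)_{i\in I}$, since this restricts $V$ to an affine subspace. They are also preserved by orthogonal projection of $Z$: for (C) by Prékopa's theorem [12], and for (S) because integrals of log-convex functions are log-convex. We may therefore assume that the $a_i$ span $\mathbb R^m$. Then $Z$ is an affine function of $X$, and we identify functions of $Z$ with functions of $X$.

**Lemma 1.** *Let $f$ be bounded, and let $B$ be an event of positive probability determined by $X_I$. If, almost surely, $e_k(f)\le\delta$ under the conditional law given $X_I$, then $e_{k+|I|}(f)\le\delta$ under $\mathbb P(\cdot\mid B)$.*

*Proof.* Work under $\mathbb P(\cdot\mid B)$, and let $\psi=\psi(X)\in L^2$ be orthogonal to $\mathcal B_{k+|I|}$. For $b\in\mathcal B_k$, the product $\psi b$ is orthogonal to all step functions of $X_I$, so $\mathbb E[\psi b\mid X_I]=0$ almost surely.

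Apply this to the countably many products of indicators with rational thresholds. It follows that $\psi$ is almost surely orthogonal to $\mathcal B_k$ under the conditional law. Hence
$$|\mathbb E[\psi f\mid X_I]|\le\delta\,\mathbb E[\psi^2\mid X_I]^{1/2}.$$
Thus $|\mathbb E[\psi f]|\le\delta\|\psi\|_2$, and the claim follows by duality. ∎

A *box* is a product of $d$ intervals, bounded or not. The next theorem is proved in Section 4.2.

**Theorem 2.** *Assume (C) and (S), and let $0<\delta\le1/2$. For some $k\le C\kappa^4\log^{18}(\kappa d/\delta)$, every box $K$ satisfies $e_k(\mathbf 1_K)<\delta$.*

### 2.2 Proposed bounds

The following inequality is our version of the Bazzi–Razborov step. It bounds the error of an approximation by quantities which involve only the approximations and single factors.

**Lemma 2.** *Let $f_1,\dots,f_q$ take values in $[0,1]$, and put $h_j=f_1\cdots f_j$. Let $p_0=1$, let $p_1,\dots,p_q$ be arbitrary functions, and put $r_j=f_jp_{j-1}-p_j$. Then, pointwise,*
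$$|h_q-p_q|\le\sum_{j=1}^q|r_j|.$$
*If $\|h_j-p_j\|_2\le\delta$ for all $j$, then $\|r_j\|_2\le2\delta$.*

*Proof.* Both claims follow from $h_j-p_j=f_j(h_{j-1}-p_{j-1})+r_j$, with $h_0=1$. ∎

Let $A_i=\{x:x_i>\gamma\}$ and $B_I=\bigcap_{i\in I}A_i$. We use the same symbols for the corresponding events.

**Proposition 1.** *Assume (C) and (S). Let $\mathbb P(B_I)>0$, let $K$ be an intersection of some of the $A_j^c$, and let $0<\delta\le1/2$. There are $L,U\in\mathcal B_k$, with*
$$k\le2|I|+C\kappa^4\log^{18}(\kappa d/\delta),$$
*such that $L\le\mathbf 1_K\le U$ everywhere and $\mathbb E[U-L\mid B_I]\le\delta$.*

*Proof.* Write $\mathbf 1_K=f_1\cdots f_q$, where $q\le d$ and each $f_j$ is the indicator of one of the sets $A_l^c$. Put $\delta'=\delta/(4d)$.

Each $h_j$ is the indicator of a box. Apply Theorem 2 conditionally on $X_I$, and then Lemma 1. This gives Bonferroni sums $p_j$, of order $|I|+C\kappa^4\log^{18}(\kappa d/\delta)$, within $\delta'$ of $h_j$ in $L^2(\mathbb P(\cdot\mid B_I))$. Set
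$$U,\;L=p_q\pm\sum_{j=1}^q\Big(\delta'+\frac{r_j^2}{4\delta'}\Big).$$
These have the stated order. Since $|r|\le\delta'+r^2/(4\delta')$, Lemma 2 gives $L\le\mathbf 1_K\le U$ and $\mathbb E[U-L\mid B_I]\le4q\delta'\le\delta$. ∎

*Proof of Theorem 1.* As in [1], split the union according to the first exceedance:
$$\mathbf 1\{\max_ix_i>\gamma\}=\sum_{i=1}^d\mathbf 1_{A_i}\mathbf 1_{K_i},\qquad K_i=\bigcap_{j<i}A_j^c. \tag{1}$$
Let $L_i,U_i$ be given by Proposition 1 with $I=\{i\}$, $K=K_i$ and $\delta=\varepsilon/d$. If $\mathbb P(A_i)=0$, take $L_i=0$ and $U_i=1$. Put $L=\sum_i\mathbf 1_{A_i}L_i$ and $U=\sum_i\mathbf 1_{A_i}U_i$. Then
$$\mathbb E[U-L]\le\frac\varepsilon d\sum_i\mathbb P(A_i)\le\varepsilon\,\alpha(\gamma).\qquad∎$$

**Corollary 1.** *Assume (C) and (S), and let $k=\lceil C\kappa^4\log^{18}(\kappa d/\varepsilon)\rceil$. If a random vector $Y$ has the same marginals of dimension at most $k$ as $X$, then*
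$$\big|\mathbb P(\max_iY_i>\gamma)-\alpha(\gamma)\big|\le\varepsilon\,\alpha(\gamma)\qquad\text{for all }\gamma.$$

Indeed, both probabilities lie between $\mathbb EL(X)$ and $\mathbb EU(X)$. No regularity is required of $Y$.

### 2.3 Relation to control variates and importance sampling

The approximations also serve as control variates for the mixture sampler of [1, 13]. Let $\bar\alpha=\sum_i\mathbb P(A_i)>0$. Draw an index $J$ with $\mathbb P(J=i)=\mathbb P(A_i)/\bar\alpha$, and then draw $X^*$ from $\mathbb P(\cdot\mid A_J)$. For $p_1,\dots,p_d\in\mathcal B_k$, put
$$\hat\alpha=\sum_i\mathbb E[\mathbf 1_{A_i}p_i(X)]+\bar\alpha\,\big(\mathbf 1_{K_J}(X^*)-p_J(X^*)\big).$$
By (1) this is unbiased. Its first term involves integrals of dimension at most $k+1$.

**Corollary 2.** *Assume (C) and (S). With $k\le C\kappa^4\log^{18}(\kappa d/\varepsilon)$, for every $\gamma$ the $p_i$ can be chosen so that $\operatorname{Var}\hat\alpha\le\varepsilon^2\alpha(\gamma)^2$.*

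*Proof.* By Theorem 2 and Lemma 1 we can arrange that $\mathbb E[(\mathbf 1_{K_i}-p_i)^2\mid A_i]\le(\varepsilon/d)^2$. Now use $\bar\alpha\le d\,\alpha$. ∎

## 3 Bounds for $\beta_n$

We now turn to the order statistics $x_{(1)}\ge\dots\ge x_{(d)}$. Proposition 2 of [1] splits the event $\{x_{(n)}>\gamma\}$ according to the set $I$ of the first $n$ exceedances:
$$\mathbf 1\{x_{(n)}>\gamma\}=\sum_{|I|=n}\mathbf 1_{B_I}\mathbf 1_{K_I},\qquad K_I=\bigcap_{j\notin I,\ j<\max I}A_j^c. \tag{2}$$

**Theorem 3.** *Assume (C) and (S). For $1\le n\le d$, $\gamma\in\mathbb R$ and $0<\varepsilon\le1/2$, there are $L,U\in\mathcal B_k$, with*
$$k\le C\kappa^4\big(n\log d+\log(\kappa/\varepsilon)\big)^{18},$$
*such that $L(x)\le\mathbf 1\{x_{(n)}>\gamma\}\le U(x)$ for all $x$, and $\mathbb E[U(X)-L(X)]\le\varepsilon\,\beta_n(\gamma)$.*

*Proof.* Bound each $\mathbf 1_{K_I}$ in (2) by Proposition 1 with $\delta=\varepsilon/\binom dn$, using the bounds $0$ and $1$ when $\mathbb P(B_I)=0$. Since $\mathbb P(B_I)\le\beta_n$, the total gap is at most $\delta\sum_I\mathbb P(B_I)\le\varepsilon\beta_n$. ∎

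## 4 Approximation results

Section 4.1 treats smooth functions and needs only (C). Section 4.2 passes to indicators of boxes, which is where (S) enters. Section 4.3 shows what remains true without (S).

### 4.1 Polynomial approximation under strongly log-concave laws

Let $G$ be standard normal in $\mathbb R^m$ and independent of $Z$. Write $P_sg(z)=\mathbb E\,g(z+\sqrt s\,G)$.

**Theorem 4.** *Assume (C). For every bounded Borel function $g$, every $s>0$ and every integer $D\ge0$, there is a polynomial $p$ of degree at most $D$ such that*
$$\|P_sg-p\|_{L^2(\nu)}\le(1+s)^{-(D+1)/2}\,\|g(Z+\sqrt s\,G)\|_2 .$$

The factor cannot be improved, as truncated Hermite polynomials show when $\nu$ is standard normal.

*Proof.* Conditioning $\nu$ on a large ball preserves (C). As the radius grows, the moments converge, and so do the distance from $P_sg$ to the polynomials and the right-hand side. We may therefore assume that $|Z|\le R$.

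Let $p$ be the orthogonal projection of $P_sg$ on the polynomials of degree at most $D$. Put $\psi=P_sg-p$, which is bounded on the support of $\nu$, and assume $\psi\neq0$. For $t>0$, let $e^{-V_t}$ be the density of $Z+\sqrt t\,G$, and define
$$f_t(y)=\mathbb E[\psi(Z)\mid Z+\sqrt t\,G=y],\qquad H(t)=\int f_t^2e^{-V_t},\qquad J(t)=\int|\nabla f_t|^2e^{-V_t}.$$
We have $0<H(t)\le\|\psi\|_2^2$, since convolution with a normal density is injective. Also,
$$\|\psi\|_2^2=\mathbb E[\psi(Z)\,g(Z+\sqrt s\,G)]\le H(s)^{1/2}\,\|g(Z+\sqrt s\,G)\|_2 .$$
It is therefore enough to prove
$$H(s)\le(1+s)^{-(D+1)}\|\psi\|_2^2. \tag{3}$$

*Step 1: decay at infinity.* Put $\theta=t^{-1/2}$ and $\ell_\theta(u,z)=\exp(\theta\langle u,z\rangle-\theta^2|z|^2/2)$. The substitution $y=\sqrt t\,u$ gives
$$H(t)=\mathbb E\left[\frac{\big(\int\psi(z)\,\ell_\theta(G,z)\,d\nu(z)\big)^2}{\int\ell_\theta(G,z)\,d\nu(z)}\right].$$
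The coefficient of $\theta^n$ in $\ell_\theta$ is a polynomial in $z$ of degree at most $n$. Hence $\int\psi\,\ell_\theta\,d\nu$ is an entire function of $\theta$ which vanishes to order $D+1$ at zero.

For complex $|\theta|\le1$ its modulus is at most $\|\psi\|_\infty e^{R|G|+R^2}$. By the Schwarz lemma it is at most $|\theta|^{D+1}$ times this bound. For $0<\theta\le1$ the denominator is at least $e^{-R|G|-R^2}$. Thus
$$H(t)=O(t^{-(D+1)})\qquad\text{as }t\to\infty. \tag{4}$$

*Step 2: a monotone quantity.* The spatial derivatives of $f_t$ are multiples of joint cumulants of bounded variables, so they are bounded, locally uniformly in $t$. Moreover, $\nabla V_t$ grows linearly, $\nabla^2V_t$ is bounded, and $e^{-V_t}$ has normal tails. This justifies the differentiations and integrations by parts below.

Write
$$\mathcal L=\Delta-\nabla V_t\cdot\nabla,\qquad \Box=\partial_t-\tfrac12\Delta+\nabla V_t\cdot\nabla .$$
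Both $e^{-V_t}$ and $f_te^{-V_t}$ solve $\partial_tu=\frac12\Delta u$, so $\Box f_t=0$. Since $\int(\mathcal Lw)e^{-V_t}=0$, we have
$$\frac{d}{dt}\int w\,e^{-V_t}=\int(\Box w)\,e^{-V_t}.$$
Direct differentiation gives
$$\Box f_t^2=-|\nabla f_t|^2,\qquad \Box|\nabla f_t|^2=-\|\nabla^2f_t\|_{HS}^2-2\langle\nabla^2V_t\nabla f_t,\nabla f_t\rangle .$$
Hence $H'=-J$. The integrated Bochner identity is
$$\int(\mathcal Lf_t)^2e^{-V_t}=\int\Big(\|\nabla^2f_t\|_{HS}^2+\langle\nabla^2V_t\nabla f_t,\nabla f_t\rangle\Big)e^{-V_t},$$
and so
$$J'=-\int(\mathcal Lf_t)^2e^{-V_t}-\int\langle\nabla^2V_t\nabla f_t,\nabla f_t\rangle\,e^{-V_t}.$$
The first integral is at least $J^2/H$, by Cauchy–Schwarz and $J=-\int f_t\,\mathcal Lf_t\,e^{-V_t}$. The second is at least $J/(1+t)$, because (C) implies $\nabla^2V_t\succeq(1+t)^{-1}I$ [14]. Therefore $(J/H)'\le-(J/H)/(1+t)$. Equivalently,
$$\mathcal N(t):=(1+t)\frac{J(t)}{H(t)}=-\frac{d\log H(t)}{d\log(1+t)}$$
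is nonincreasing.

*Step 3.* Suppose that $\mathcal N(t_0)<D+1$. Then $H(t)$ is at least a positive multiple of $(1+t)^{-\mathcal N(t_0)}$ for $t\ge t_0$, contrary to (4). Hence $\mathcal N\ge D+1$ everywhere. Integrating from $0$ to $s$ gives (3). ∎

We apply the theorem to smooth versions of indicators of polyhedra.

**Lemma 3.** *Assume (C). Let*
$$h(z)=\exp\Big(-\sum_{j=1}^qc_je^{\langle v_j,z\rangle}\Big),$$
*where $q\le2d$, $c_j\ge0$ and $|v_j|\le\Lambda$ for some $\Lambda\ge1$. For every $N\ge\log(6d)$, some polynomial of degree at most $24\Lambda^2N^2$ is within $e^{-N}$ of $h$ in $L^2(\nu)$.*

*Proof.* The function $h$ is entire, and $|h(z)|\le1$ whenever $|\operatorname{Im}\langle v_j,z\rangle|\le\pi/2$ for all $j$. Here the pairing is extended bilinearly.

Let $s=1/(3\Lambda^2N)$, and let $G'$ be an independent copy of $G$. Define
$$g(y)=\mathbb E\Big[h(y+i\sqrt s\,G')\,\mathbf 1\big\{\max_j\sqrt s\,|\langle v_j,G'\rangle|\le\pi/2\big\}\Big].$$
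This function is real by symmetry, and $|g|\le1$.

Put $\zeta=\sqrt s\,(G+iG')$ and $\mathcal E=\{\max_j|\langle v_j,\zeta\rangle|\le\pi/2\}$. The law of $\zeta$ and the event $\mathcal E$ are invariant under $\zeta\mapsto e^{i\vartheta}\zeta$. The mean value property therefore gives
$$\mathbb E[h(z+\zeta)\mathbf 1_{\mathcal E}]=h(z)\,\mathbb P(\mathcal E).$$
The event $\mathcal E$ is contained in the event defining $g$, and on the latter $|h(z+\zeta)|\le1$. Hence
$$|P_sg-h|\le2\,\mathbb P(\mathcal E^c)\le2q\,e^{-\pi^2/(8s\Lambda^2)}\le e^{-N}/2 .$$
With $D=\lfloor8N/s\rfloor$, Theorem 4 approximates $P_sg$ to within $e^{-s(D+1)/4}\le e^{-N}/2$. ∎

### 4.2 From smooth functions to boxes

Smoothing a box at scale $\delta$ would cost a degree polynomial in $1/\delta$. Instead we remove a smooth part carrying a fixed fraction of the mass, and write the rest as a mixture of boxes. This step can then be repeated.

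Assume (C) and (S). Up to a null set, a box of positive probability has the form
$$K=\{z:s_j(z)\ge0,\ j=1,\dots,q\},\qquad s_j(z)=b_j-\langle u_j,z\rangle,$$
where $q\le2d$ and each $u_j$ is a nonzero vector among the $\pm a_i$. Put
$$\bar s_j=\mathbb E[s_j(Z)\mid Z\in K]>0,\qquad\lambda=\log(6d).$$
The next lemma says that $K$ is thin in few directions, and that little of its mass is close to its faces. It is proved in the Appendix.

**Lemma 4.** *Let $N\ge\lambda+\log\kappa$ and $\nu(K)\ge e^{-N}$.*

*(a) There is a set of at most $N+1$ of the $u_j$ such that the projection $P$ onto their orthogonal complement satisfies $|Pu_j|\le6\sqrt\kappa\,\bar s_j$ for all $j$.*

*(b) With $\eta=c\,\kappa^{-3/2}\lambda^{-2}N^{-2}$, we have $\nu(s_j\ge\eta\bar s_j\text{ for all }j)\ge\nu(K)/2$.*

**Lemma 5.** *Under the assumptions of Lemma 4, there is an almost sure decomposition*
$$\mathbf 1_K=\phi+\sum_tw_t\mathbf 1_{K^{(t)}}$$
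*with finitely many boxes $K^{(t)}$ and weights $w_t\ge0$, such that*
$$\sum_tw_t\le2d,\qquad\phi\ge0,\qquad\mathbb E\phi\ge\nu(K)/4,\qquad e_k(\phi)\le2e^{-N}.$$
*Here $k=\lceil C\kappa^4\lambda^4N^6\log^2(4dN)\rceil$.*

*Proof.* Put $\tau=\eta/\log(4dN)$, $F(x)=\exp(-Ne^{-x})$ and
$$h=\prod_{j=1}^qF\big(s_j/(\tau\bar s_j)\big).$$
Let $\xi_1,\dots,\xi_q$ be independent, each taking finitely many nonnegative values, with a distribution function lying between $F$ and $F+e^{-N}/(2d)$ on $[0,\infty)$. Define
$$K^\xi=\{s_j\ge\tau\bar s_j\xi_j\text{ for all }j\}\subseteq K,\qquad\phi=\mathbb E_\xi\mathbf 1_{K^\xi}.$$
Splitting $K\setminus K^\xi$ according to the first violated inequality gives at most $q$ disjoint boxes. Averaging over $\xi$ gives the decomposition.

With probability at least $F(\log(4dN))^q\ge e^{-1/2}$, all the $\xi_j$ are at most $\eta/\tau$. Lemma 4(b) then gives $\mathbb E\phi\ge e^{-1/2}\nu(K)/2\ge\nu(K)/4$.

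On $K$ we have $0\le\phi-h\le e^{-N}$. Off $K$ we have $\phi=0$ and $h\le F(0)=e^{-N}$. It remains to show that $e_k(h)\le e^{-N}$.

Let $X_I$ be the coordinates selected in Lemma 4(a). Given $X_I$, the vector $(I-P)Z$ is fixed and $PZ$ satisfies (C). As a function of $PZ$, the function $h$ has the form in Lemma 3, with
$$v_j=\frac{Pu_j}{\tau\bar s_j},\qquad\Lambda=\frac{6\sqrt\kappa}{\tau}.$$
Lemmas 3 and 1 give $e_k(h)\le e^{-N}$ once $k\ge24\Lambda^2N^2+N+1$. This is the stated order. ∎

*Proof of Theorem 2.* Put
$$n=\Big\lceil\frac{\log(8/\delta^2)}{\log(4/3)}\Big\rceil,\qquad N=\log\frac{8\kappa(2d)^n}{\delta^2}.$$
Start with $K$, of weight one, and perform $n$ rounds. In each round, set aside the current boxes of probability below $e^{-N}$, and apply Lemma 5 to the others. We obtain
$$\mathbf 1_K=\Phi+S+T,$$
where $\Phi$ collects the weighted functions $\phi$, $S$ the boxes set aside, and $T$ the boxes left at the end. All three are nonnegative.

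The total weight of the boxes examined is at most $(2d)^n$. Consequently,
$$e_k(\Phi)\le2(2d)^ne^{-N}\le\delta^2/4,\qquad\mathbb ES\le(2d)^ne^{-N}\le\delta^2/8,\qquad\mathbb ET\le(3/4)^n\le\delta^2/8 .$$
Since $0\le S+T\le1$, we have $\|S+T\|_2\le\delta/2$. Therefore $e_k(\mathbf 1_K)<\delta$.

Finally, with $\ell=\log(\kappa d/\delta)$ we have $\lambda\le C\ell$, $N\le C\ell^2$ and $\log(4dN)\le C\ell$. Thus $k\le C\kappa^4\ell^{18}$. ∎

### 4.3 Moments, without smoothness

The next result allows, for example, a normal vector conditioned on any convex set of positive probability.

**Theorem 5.** *Assume (C) and $|a_i|\le1$ for all $i$. Let $0<\delta\le1$ and $0<\varepsilon\le1/2$. If $Y$ has the same mixed moments as $X$ up to total degree $C\delta^{-2}\log^4(d/\varepsilon)$, then for all $\gamma$,*
$$\alpha(\gamma+\delta)-\varepsilon\le\mathbb P(\max_iY_i>\gamma)\le\alpha(\gamma-\delta)+\varepsilon .$$

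*Proof.* Put $N=\log(20d/\varepsilon)$ and $\tau=\delta/(2N)$. For $b\in\mathbb R$, let
$$f_j(x)=\exp\big(-e^{(x_j-b)/\tau}\big),\qquad h_j=f_1\cdots f_j .$$
We have $h_d\ge1-de^{-N}$ when $\max_ix_i\le b-\delta/2$, and $h_d\le e^{-N}$ when $\max_ix_i\ge b+\delta/2$. Taking $b=\gamma\pm\delta/2$, it suffices to prove
$$|\mathbb Eh_d(Y)-\mathbb Eh_d(X)|\le9de^{-N}. \tag{5}$$

Lemma 3 gives polynomials $p_j$ of degree at most $D=\lceil24N^2/\tau^2\rceil$ with $\|h_j-p_j\|_2\le e^{-N}$. Norms here are taken under the law of $X$. For a log-concave law, polynomials of degree at most $D$ satisfy $\|p\|_4\le C^D\|p\|_2$ [15]. Hence $\|p_j\|_4\le2C^D$.

The function $\exp(-e^x)$ is the tail of the logarithm of a standard exponential variable. Fourier inversion gives
$$\exp(-e^x)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\big(e^{-itx}\,\Gamma(1+it)\big)\,\frac{dt}t,$$
and $|\Gamma(1+it)|\le\min(1,Ce^{-t})$. Truncating at $t=CN$ shows that $f_j$ is uniformly within $e^{-N}$ of a function whose $n$th derivative is at most $T^n$ in modulus, for every $n\ge1$, where $T=CN/\tau$. For even $n$, Taylor's theorem then gives a polynomial $t_j$ of degree below $n$ with
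$$|f_j-t_j|\le w_j:=e^{-N}+\frac{T^n(x_j-\mathbb EX_j)^n}{n!}.$$

By (C), $X_j-\mathbb EX_j$ is sub-Gaussian with variance proxy one. The last term therefore has $L^4$ norm at most $(CT/\sqrt n)^n$. Taking $n$ to be a large constant multiple of $D$, Hölder's inequality gives $\|w_jp_{j-1}\|_2\le3e^{-N}$. In the notation of Lemma 2,
$$|r_j|\le|t_jp_{j-1}-p_j|+|w_jp_{j-1}|.$$
The two polynomials on the right have $L^2$ norms at most $5e^{-N}$ and $3e^{-N}$. Their degrees are $O(D)=O(\delta^{-2}N^4)$, so their norms are the same under $Y$.

Lemma 2 now gives $\mathbb E|h_d(Y)-p_d(Y)|\le8de^{-N}$. Since $\mathbb Ep_d(Y)=\mathbb Ep_d(X)$, inequality (5) follows. ∎

**Corollary 3.** *Assume (C) and (S). If $Z'$ has the same moments as $Z$ up to degree $C\kappa\,\varepsilon^{-2}\log^5(d/\varepsilon)$, then $|\mathbb P(Z'\in K)-\nu(K)|\le\varepsilon$ for every intersection $K$ of $d$ closed half-spaces.*

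*Proof.* Write $K=\{M\le0\}$ with $|a_i|=1$. Let $\Psi$ be smooth and convex, with $0\le\Psi'\le1$. The function $\Psi(M(z))$ is convex, so its distributional Laplacian dominates its almost-everywhere Laplacian $\Psi''(M)$. Integration by parts and (A2) below give
$$\mathbb E\Psi''(M)\le\mathbb E\max_i|\langle a_i,\nabla V(Z)\rangle|\le\sqrt{2\kappa\log(2d)} .$$
Thus the density of $M$ is bounded by $\sqrt{2\kappa\log(2d)}$, a version of Nazarov's inequality [16]. Apply Theorem 5 with error $\varepsilon/2$ and $\delta=\varepsilon/\big(2\sqrt{2\kappa\log(2d)}\big)$. ∎

## 5 A test case

The order in Theorem 1 cannot be independent of $d$, even when $\kappa=1$ and $\varepsilon=1/2$.

**Proposition 2.** *For every $k\ge1$ there are a normal vector $X$ of dimension $d$ with $\log\log d\le Ck$, a vector $Y$ with the same $k$-dimensional marginals, and a threshold $\gamma$, such that $|\mathbb P(\max_iY_i>\gamma)-\alpha(\gamma)|\ge13/16$.*

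*Proof.* Put $n=k+1$ and $m=64\cdot16^n$. Take an $m\times n$ array $(G_{l,j})$ of independent standard normal variables. The $d=n^m$ coordinates of $X$ are the sums $\sum_lG_{l,j_l}$, so $M$ is the sum of the row maxima.

Define $Y$ in the same way, after multiplying the density of each row by $1+\prod_j\operatorname{sign}g_j$. Any $k$ entries of a row are still independent standard normals. Any $k$ coordinates use at most $k$ entries of each row, so the marginals agree.

With $\Phi$ now the standard normal distribution function, the distribution function of a row maximum changes by $(-\Phi(-|x|))^n$. Its mean therefore changes in absolute value by
$$\int\Phi(-|x|)^n\,dx\ge\Phi(-\tfrac12)^n\ge4^{-n}.$$
Its variance is at most $1$ before the change and at most $2$ after it, since the density at most doubles. The two overall maxima thus have means at least $8\sqrt m$ apart and variances at most $m$ and $2m$. Take $\gamma$ midway between the means and apply Chebyshev's inequality. ∎

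## 6 Conclusion

For affine images of smooth, strongly log-concave vectors, integrals of polylogarithmic dimension determine the tail of the maximum to any fixed relative accuracy. This holds uniformly over thresholds and over the linear dependence between coordinates. The same is true for order statistics of polylogarithmic rank. Without smoothness, polylogarithmically many orders of moments still locate the law of the maximum up to a small shift.

### 6.1 Future work

The exponent $18$ has not been optimised, and Proposition 2 gives only a lower bound of order $\log\log d$. We have not given an efficient method for computing the bounds. We also do not know whether Theorem 1 holds for every log-concave vector. Our proof uses (C) for polynomial approximation and (S) to control the mass near the faces of a box, and neither step extends as it stands.

## Appendix: Proof of Lemma 4

Translate $Z$ so that $\mathbb EZ=0$. We use three facts.

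**(A1)** By (C), the Brascamp–Lieb inequality [14] and Talagrand's transport inequality [17] give
$$\mathbb Ee^{\langle y,Z\rangle}\le e^{|y|^2/2},\qquad\mathbb E\operatorname{dist}(Z,K)^2\le2\log\frac1{\nu(K)}\le2N .$$

**(A2)** By (S), $V(z-y)\le V(z)-\langle y,\nabla V(z)\rangle+\kappa|y|^2/2$. Integrating $e^{-V(z-y)}$ over $z$ gives
$$\mathbb Ee^{\langle y,\nabla V(Z)\rangle}\le e^{\kappa|y|^2/2}.$$

**(A3)** Integrating instead over $y$ shows that a density on $\mathbb R^r$ satisfying (S) is at most $(\kappa/2\pi)^{r/2}$. The same bound holds for every $r$-dimensional orthogonal projection of $Z$.

Let $z_0=\mathbb E[Z\mid Z\in K]$, so that $s_j(z_0)=\bar s_j$. Jensen's inequality and (A1) give $e^{|z_0|^2}\le e^Ne^{|z_0|^2/2}$. Hence $|z_0|^2\le2N$.

### A.1 Thin directions

Take linearly independent $u_{j_1},\dots,u_{j_r}$, and let $\rho_l$ be the distance from $u_{j_l}$ to the span of its predecessors. By Markov's inequality, at least half the mass of $K$ lies in the set
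$$\Big\{s_{j_l}\ge0\text{ for all }l,\quad\sum_ls_{j_l}/\bar s_{j_l}\le2r\Big\}.$$
In the variables $(s_{j_l})_l$, this is a simplex of volume $(2r)^r\prod_l\bar s_{j_l}/r!\le(2e)^r\prod_l\bar s_{j_l}$. By (A3), the density of these variables is at most $(\kappa/2\pi)^{r/2}/\prod_l\rho_l$. Therefore
$$e^{-N}\le2\prod_{l=1}^r\frac{2.2\sqrt\kappa\,\bar s_{j_l}}{\rho_l}. \tag{6}$$

Now select vectors greedily, adding $u_j$ whenever its distance from the current span exceeds $6\sqrt\kappa\,\bar s_j$. Each factor in (6) is then below $1/e$, so the process stops after at most $N+1$ steps. This proves (a).

The case $r=1$ of (6) also gives
$$|u_j|\le5\sqrt\kappa\,e^N\bar s_j\qquad\text{for all }j. \tag{7}$$

### A.2 Shrinking the box

For $0\le t<1$, put
$$K_t=\{s_j\ge t\bar s_j\text{ for all }j\}=tz_0+(1-t)K,$$
and let $\theta=1/(16\lambda\sqrt\kappa)$. We first show that $Z$ is usually close to $K_\theta$, and then convert this into a lower bound on the mass of $K_{\theta/2}$.

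*Step 1: distance to $K_\theta$.* Let $\Pi$ be the nearest-point map onto $K_\theta$, and let $v(z)=z-\Pi z$. Partition $\mathbb R^m$ according to the face of $K_\theta$ whose relative interior contains $\Pi z$.

On each piece, $v$ is affine. Its linear part $Q=Q(z)$ is the orthogonal projection onto the normal space of the face, and $Qv=v$. That space is spanned by $r(z)=\operatorname{rank}Q$ linearly independent vectors among the $u_j$. Put
$$\bar r=\mathbb E\,r(Z),\qquad\Delta=\mathbb E|v(Z)|^2 .$$

Let $W$ be either $Z$ or $\nabla V(Z)/\sqrt\kappa$. For a fixed projection $Q_0$ of rank $r$, (A1) or (A2) gives
$$\mathbb Ee^{|Q_0W|^2/4}=\mathbb Ee^{\langle Q_0W,G\rangle/\sqrt2}\le\mathbb Ee^{|Q_0G|^2/4}=2^{r/2}.$$
Summing over all linearly independent subsets of the $u_j$,
$$\mathbb E\exp\Big(\tfrac14|Q(Z)W|^2-\lambda\,r(Z)\Big)\le(1+\sqrt2\,e^{-\lambda})^q\le e^{1/2}.$$
By Jensen's inequality,
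$$\mathbb E|Q(Z)W|^2\le4\lambda\bar r+2. \tag{8}$$

The map $v$ is Lipschitz, with divergence $r(z)$ almost everywhere. Integrating by parts, as in the degrees-of-freedom identity of Meyer and Woodroofe [18], and using (8), we get
$$\bar r=\mathbb E\langle v,\nabla V\rangle\le\sqrt{\kappa\Delta(4\lambda\bar r+2)} .$$
This implies $\bar r\le4\lambda\kappa\Delta+1$. A second use of (8) gives
$$\mathbb E\langle v,Z\rangle\le\sqrt{\Delta(4\lambda\bar r+2)}\le4\lambda\sqrt\kappa\,\Delta+1. \tag{9}$$

Let $y$ be the point of $K$ nearest to $z$. Then $y'=\theta z_0+(1-\theta)y$ lies in $K_\theta$, so
$$|v|^2\le\langle v,z-y'\rangle=(1-\theta)\langle v,z-y\rangle-\theta\langle v,z_0\rangle+\theta\langle v,z\rangle .$$
Take expectations and use (A1), $|z_0|^2\le2N$ and (9). This gives
$$\Delta\le\sqrt{2N\Delta}+\Delta/4+\theta .$$
Consequently,
$$\Delta\le5N,\qquad\bar r\le21\lambda\kappa N,\qquad\mathbb E|Q\nabla V|^2\le86\lambda^2\kappa^2N. \tag{10}$$

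*Step 2: mass of $K_{\theta/2}$.* By Markov's inequality there is a set $\mathcal G$, with $\nu(\mathcal G)\ge1/4$, on which $|v|^2$, $r$ and $|Q\nabla V|^2$ are at most four times their respective bounds in (10). Define
$$Tz=\Pi z+\rho\,v(z),\qquad\rho=\frac{\theta e^{-N}}{10\sqrt{20\kappa N}} .$$
By (7), for $z\in\mathcal G$ we have
$$s_j(Tz)\ge\theta\bar s_j-\rho\sqrt{20N}\,|u_j|\ge\theta\bar s_j/2 .$$
Thus $T\mathcal G\subseteq K_{\theta/2}$.

The map $T$ is injective, because $\Pi Tz=\Pi z$. It is piecewise affine, with Jacobian determinant $\rho^{r(z)}$. On $\mathcal G$, condition (S) gives
$$V(Tz)-V(z)\le|Q\nabla V|\,|v|+\kappa|v|^2/2\le C\lambda\kappa N .$$
Since $N\ge\lambda+\log\kappa$, we have $\log(1/\rho)\le CN$. Changing variables,
$$\nu(K_{\theta/2})\ge\tfrac14\,\rho^{84\lambda\kappa N}e^{-C\lambda\kappa N}\ge e^{-C\lambda\kappa N^2}.$$

*Step 3: interpolation.* By Prékopa's theorem [12], $t\mapsto\log\nu(K_t)$ is concave. For $0\le t\le\theta/2$ it follows that
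$$\frac{\nu(K_t)}{\nu(K)}\ge\nu(K_{\theta/2})^{2t/\theta}\ge\exp\big(-C\kappa^{3/2}\lambda^2N^2t\big).$$
Taking $t=\eta$, with $c$ small enough, proves (b). ∎
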